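\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cp}[2]{\langle#1,#2\rangle}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\oV}{\overline{\mathcal{V}}}

\newtheorem{prop}{Proposition}
\newtheorem{thm}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{defi}[prop]{Definition}
\newenvironment{demo}[1][Proof]{\par\noindent{\em #1}. }{%
\hfill\rule{1.5ex}{1.5ex}\medskip\par}
\newenvironment{rmk}{\refstepcounter{prop}%
\medskip\par\noindent\textbf{Remark \theprop\ }}{\medskip\par}

\title{Monotonicity and indeterminacy of optimal feedbacks\\
in advertising models with delay and random coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

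\begin{document}
\maketitle

\begin{abstract}
We ask what optimality implies for the feedback law in the stochastic
Nerlove--Arrow advertising model with distributed delays in the state and
in the control. There is one product and no dead time. A firm has a concave
revenue from current goodwill and a strongly convex cost of current
spending, and both may depend on time and on chance. For every such lag
structure we find all bounded continuous feedback laws that optimal policies
can follow with arbitrary accuracy and with probability close to one, on a
given time interval and from a given compact set of states. They are exactly
the laws that are nonincreasing along an explicit cone. It follows that past
advertising never raises present advertising, whatever the firm, if and only
if the impulse response of goodwill is a nonnegative solution of a second
order linear equation with constant coefficients. In every other case the
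cone is a single ray. When exactly one of the two delays is present, value
functions moreover approximate, on compact sets, every continuous concave
function of the state. For gamma distributed lags we show that the loss of
monotonicity is an effect of uncertainty.
\end{abstract}

\section{Introduction}
This paper is concerned with the shape of optimal advertising policies when
spending acts with a lag and the market is uncertain. In the model of Nerlove
and Arrow \cite{NA}, a firm with concave revenue that has advertised more in
the past advertises less today. We determine the lag structures under which
this prediction survives, and we describe what is left of it under all the
others.

Lags have been part of the theory at least since Mann \cite{mann}; see
\cite{FHS} for a survey. Gozzi and Marinelli \cite{GM} combined them with
noise. Extending a construction of Vinter and Kwong \cite{VK}, they wrote the
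model with distributed forgetting and distributed carryover as a control
problem in a Hilbert space, with the aim of finding optimal feedbacks from the
Hamilton--Jacobi--Bellman (HJB) equation. Concavity of the value function and
some explicit cases are treated in \cite{GMS}. Optimal feedbacks have since
been constructed by partial smoothing \cite{GMas} and by $C^{1,1}$ regularity
of viscosity solutions \cite{dFSW}. These results express the feedback through
a derivative of the value function. Outside the explicit cases they say
little about how it depends on the history of the firm.

Questions of this kind are usually answered by finding a property of value
functions that is stronger than concavity and is preserved by dynamic
programming. Supermodularity is the standard example \cite{topkis,light}. For a
fixed lead time there is $L^\natural$-convexity, used by Zipkin \cite{zipkin} in
inventory theory and by Xu, Zhang and Zhang \cite{XZZ} for controlled Brownian
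motion. These works give sufficient conditions. It is natural to look for
a property of the same kind when the lag is distributed.

We settle this question for the class of firms whose concave revenue and convex
cost may vary with time and with random market conditions. The answer depends on
the impulse response $k$, that is, the goodwill produced over time by one unit
of spending. We assume that this response starts without a dead time.

If $k$ is a nonnegative solution of a second order linear differential equation
with constant coefficients, then every optimal feedback is nonincreasing in the
spending of every past date. This covers exponential forgetting combined with
exponential carryover. For every other $k$, the only restriction is that the
feedback be nonincreasing in the spending of the instant just past. Any bounded
continuous law with this property is followed by the optimal policy of some
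firm, with any prescribed accuracy and with probability close to one, on a
prescribed time interval and from a prescribed compact set of states.
Theorem \ref{th:main} gives the exact class of such laws in all cases. If
exactly one of the two delays of \cite{GM} is present, and the state space is
built on its true length, then value functions also approximate every
continuous concave function on compact sets (Theorem \ref{th:value} and
Corollary \ref{cor:GM}). For those models, no property that is stable under
such limits can strengthen concavity for the whole class of firms.

The closest results in spirit are the indeterminacy theorem of Boldrin and
Montrucchio \cite{BM}, its stochastic version by Mitra \cite{mitra}, and the
inverse theorem for parametric convex programs in \cite{BDN}. There the
objective is a function of the whole state and control, built from the desired
policy. Here the state may be infinite dimensional, while at each time and in
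each scenario the objective consists of two functions of one real variable.
The freedom comes from uncertainty instead. Taking expectations adds the value
functions of different scenarios, and maximizing over current spending
eliminates one direction from the sum. We show that these two operations,
together with waiting, generate every linear combination of the state variables
that is insensitive to current spending, unless $k$ is an exponential. The
last step of the construction uses heavy discounting, an idea taken from
\cite{BM}.

The plan is the following. Section \ref{sec:model} describes the model, and
section \ref{sec:hilbert} gives its Hilbert space form and states the results.
Section \ref{sec:mono} proves monotonicity. Sections \ref{sec:value} and
\ref{sec:feed} construct value functions and feedbacks. Section \ref{sec:gamma}
treats gamma distributed lags, for which monotonicity holds under certainty
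and fails under uncertainty.

\section{The advertising model}\label{sec:model}
Goodwill $y$ and the rate of spending $z\geq0$ are related, as in \cite{GM}, by
\begin{equation}\label{eq:SDDE}
\begin{split}
dy(t)={}&\Big[a_0y(t)+\int_{-r}^0a_1(\xi)y(t+\xi)\,d\xi\\
&\quad+b_0z(t)+\int_{-r}^0b_1(\xi)z(t+\xi)\,d\xi\Big]dt+\sigma\,dW(t),
\end{split}
\end{equation}
with given histories of $y$ and $z$ on $[-r,0]$. Here $a_0,\sigma\in\R$,
$b_0\geq0$, and $a_1,b_1\in L^2(-r,0)$ with $b_1\geq0$. We assume throughout that
there is \emph{no dead time}: either $b_0>0$, or $0$ belongs to the support of
$b_1$. The coefficients of (\ref{eq:SDDE}) are fixed, and the economic data vary
in the following class.

\begin{defi}\label{def:firm}
A \emph{firm} consists of a horizon $T<\infty$, a filtered probability space
$(\Omega,\cF,(\cF_t)_{t\geq0},\PP)$ satisfying the usual conditions, an
$(\cF_t)$-Brownian motion $W$, and progressively measurable random functions
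$\varphi(t,y)$, $y\in\R$, and $h(t,z)$, $z\geq0$. For some constant $L$ and all
$(t,\omega)$:
\begin{enumerate}
\item $\varphi(t,\cdot)$ is concave and differentiable, $|\varphi_y|\leq L$, and
$\varphi_y(t,\cdot)$ is $L$-Lipschitz;
\item $z\mapsto h(t,z)-z^2/(2L)$ is convex, and $|h(t,z)|\leq L(z+z^2)$.
\end{enumerate}
In addition, $\varphi(\cdot,0)$ is integrable for $\mu\otimes\PP$, where
$\mu=dt+\delta_T$ on $[0,T]$.
\end{defi}

The firm maximizes
\begin{equation}\label{eq:J}
J=\E\Big[\int_{[0,T]}\varphi(t,y(t))\,\mu(dt)-\int_0^Th(t,z(t))\,dt\Big]
\end{equation}
over nonnegative, progressively measurable, square integrable $z$. Thus
$\varphi(T,\cdot)$ is a terminal utility, as in \cite{GM}, and
$\varphi(t,\cdot)$, $t<T$, is a running revenue, as in \cite{NA}. A discount
factor can be included in $\varphi$ and $h$. We do not require $\cF_0$ to be
trivial. A firm restarted at a later time is therefore again a firm, and
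statements proved at time $0$ for all firms hold at all times.

\section{Formulation in Hilbert space}\label{sec:hilbert}
Let $X=\R\times L^2(-r,0)$, and set
\begin{gather*}
A(x_0,x_1)=\big(a_0x_0+x_1(0),\;a_1x_0-x_1'\big),\qquad
x_1\in W^{1,2}(-r,0),\quad x_1(-r)=0,\\
B=(b_0,b_1),\qquad G=(\sigma,0),\qquad c=(1,0).
\end{gather*}
By \cite[Section 3]{GM}, $A$ generates a strongly continuous semigroup, and the
solution of (\ref{eq:SDDE}) is $y(t)=\cp{c}{Y(t)}$, where
\begin{equation}\label{eq:Y}
Y(t)=e^{tA}x+\int_0^tB_{t-s}\,z(s)\,ds+W_A(t).
\end{equation}
Here $B_t=e^{tA}B$, the point $x\in X$ is determined by the initial histories,
and $W_A(t)=\int_0^te^{(t-s)A}G\,dW(s)$. The process $W_A$ has continuous paths
\cite[Chapter 5]{DZ}. One more unit spent $u$ time units ago changes the present
state by $B_u$. The \emph{impulse response} is the continuous function
\[
k(t)=\cp{c}{B_t},\qquad t\geq0.
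\]

We use only two properties of this system:
\begin{itemize}
\item[(H1)] $k(t)>0$ for arbitrarily small $t>0$;
\item[(H2)] if $\cp{c}{e^{tA}x}=0$ for all $t\geq0$, then $x=0$.
\end{itemize}
To check them, note that $y(t)=\cp{c}{e^{tA}x}$ solves
\[
y'(t)=a_0y(t)+\int_{-(t\wedge r)}^0a_1(\xi)y(t+\xi)\,d\xi
+x_1(-t)1_{\{t\leq r\}},\qquad y(0)=x_0.
\]
This gives (H2). If $R$ is the solution for $x=(1,0)$, then
$k(t)=b_0R(t)+\int_0^tR(t-s)b_1(-s)\,ds$ for $t\leq r$. Since $R>0$ near zero and
there is no dead time, (H1) follows.

From now on $X$ is any separable Hilbert space, $A$ generates a strongly
continuous semigroup on it, and $B,G,c\in X$ are such that (H1) and (H2) hold.
This also covers exponential and gamma lags on a half-line, for which $X$ is
finite dimensional. We write $\partial_B$ for the derivative in the direction
$B$, and $\hat z(t,p)$ for the maximizer of $pz-h(t,z)$ over $z\geq0$. The map
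$\hat z(t,\cdot)$ is nondecreasing and $L$-Lipschitz.

\begin{prop}\label{prop:foc}
For every firm and every $x\in X$ there is a unique optimal control $z^x$. It is
Lipschitz in $x$ for the $L^2$ norm, and it is characterized by
\begin{equation}\label{eq:foc}
z^x(t)=\hat z(t,p^x(t)),\qquad
p^x(t)=\E\Big[\int_{[t,T]}k(s-t)\varphi_y(s,y^x(s))\,\mu(ds)\,\Big|\,\cF_t\Big],
\end{equation}
where $y^x=\cp{c}{Y^x}$ is the corresponding goodwill. The value function
$V(x)=J(x,z^x)$ is concave, and it has the bounded Lipschitz gradient
\begin{equation}\label{eq:grad}
DV(x)=\E\int_{[0,T]}\varphi_y(s,y^x(s))\,e^{sA^*}c\;\mu(ds).
\end{equation}
\end{prop}
\begin{demo}
The functional $J$ is continuous, concave in $(x,z)$ and strongly concave in $z$.
Hence it has a unique maximizer on the closed convex set of controls, and $V$ is
concave. The revenue term has a Lipschitz gradient in $(x,z)$. With strong
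concavity, this gives the Lipschitz dependence of $z^x$. The gradient of the
revenue term in $z$ is the process $p$ of (\ref{eq:foc}). So $z$ is optimal if and
only if it maximizes $\E\int_0^T(pz'-h(t,z'))\,dt$ over all controls $z'$, which is
(\ref{eq:foc}). Finally, the differentiable function $J(\cdot,z^x)$ touches the
concave function $V$ from below at $x$. Thus $V$ is differentiable there, with the
same gradient.
\end{demo}

We always take the c\`adl\`ag version of $p^x$, and we define $z^x(t)$ for every
$t$ by (\ref{eq:foc}). If the initial state is random and independent of the
firm, the optimal control is obtained by substituting it for $x$ in $z^x$. In
particular, a firm that is started independently after a preliminary phase
contributes its value function, evaluated at the state reached in that phase.
This is the only form of dynamic programming that we need.

\begin{defi}\label{def:att}
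A bounded continuous map $\Gamma:X\to[0,\infty)$ is \emph{attainable} if, for
every compact $K\subset X$ and all $S,\varepsilon>0$, there is a firm with
horizon $T>S$ such that
\[
\PP\big(|z^x(t)-\Gamma(Y^x(t))|\leq\varepsilon\text{ for all }t\in[0,S]\big)
\geq1-\varepsilon\qquad\text{for every }x\in K.
\]
\end{defi}

We divide impulse responses into three types, and attach a closed convex cone
$\cC\subset X$ to each.

\smallskip\noindent\emph{Type I}: $k(t)=k(0)e^{\lambda_1t}$. By (H2),
$B_t=e^{\lambda_1t}B$. We put
\[
\cC=\{v\in X:\ \cp{c}{e^{tA}v}\geq0\text{ for all }t\geq0\}.
\]

\noindent\emph{Type II}: $k$ is not of type I, $k\geq0$, and $k$ solves a
homogeneous second order linear differential equation with constant coefficients.
The characteristic roots $\lambda_1\geq\lambda_2$ are then real, and $k>0$ on
$(0,\infty)$. By (H2) the vectors $B_t$ span an invariant plane. It has a basis
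$B,B'$ with $AB=\lambda_1B+B'$ and $AB'=\lambda_2B'$. We put
\[
\cC=\{v=v_1B+v_2B':\ v_1,v_2\geq0,\ \cp{c}{e^{tA}v}\geq0\text{ for all }t\geq0\}.
\]

\noindent\emph{Type III}: all other $k$. We put $\cC=\{sB:\ s\geq0\}$.

\smallskip
In types I and II the cone contains $B$ and is invariant under $e^{tA}$, so it
contains every $B_t$.

\begin{thm}\label{th:main}
Assume (H1) and (H2). A bounded continuous map $\Gamma:X\to[0,\infty)$ is
attainable if and only if
\begin{equation}\label{eq:mono}
\Gamma(x+v)\leq\Gamma(x)\qquad\text{for all }x\in X,\ v\in\cC.
\end{equation}
\end{thm}

\begin{cor}\label{cor:mono}
Assume (H1) and (H2). The inequality $z^{x+sB_u}(0)\leq z^x(0)$ holds almost
surely for all firms, all $x\in X$ and all $s,u\geq0$ if and only if $k$ is of
type I or II.
\end{cor}

Let $\cV$ be the set of value functions of firms with $\varphi(T,\cdot)=0$. Let
$\oV$ be the set of functions on $X$ that can be approximated uniformly on each
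compact set by elements of $\cV$. Such functions are continuous and concave.

\begin{thm}\label{th:value}
Assume (H1) and (H2).
\begin{itemize}
\item[(i)] If $k$ is not of type I, then $\oV$ contains every continuous concave
function that is constant along the direction $B$.
\item[(ii)] If $B\notin e^{tA}X$ for every $t>0$, then $\oV$ is the set of all
continuous concave functions on $X$.
\end{itemize}
\end{thm}

These three statements are proved in sections \ref{sec:mono}--\ref{sec:feed}.
For the delay equation they give the following.

\begin{cor}\label{cor:GM}
Consider (\ref{eq:SDDE}) without dead time. Suppose that either
\begin{itemize}
\item[(a)] exactly one of $a_1,b_1$ is nonzero, and its support contains $-r$; or
\item[(b)] $b_1$ is bounded away from zero near $-r$, and $a_1$ is arbitrary.
\end{itemize}
Then $\oV$ consists of all continuous concave functions on $\R\times L^2(-r,0)$,
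and a bounded continuous $\Gamma\geq0$ is attainable if and only if it is
nonincreasing in the direction $(b_0,b_1)$.
\end{cor}
\begin{demo}
Suppose that $B=e^{tA}x$. The ranges $e^{tA}X$ decrease with $t$, so we may take
$0<t\leq r$. Let $y(s)=\cp{c}{e^{sA}x}$. Solving the transport equation for the
second component gives
\[
y(t)=b_0,\qquad b_1(\xi)=\int_{-r}^\xi a_1(\zeta)\,y(t+\zeta-\xi)\,d\zeta
\quad\text{for a.e. }\xi\in(-r,-r+t).
\]
The integral tends to zero as $\xi\to-r$, which excludes (b). It vanishes if
$a_1=0$, which excludes (a) in that case. If $b_1=0$, then $y(t)=b_0>0$, and
differentiating in $\xi$ gives a homogeneous Volterra equation of the second kind
for $a_1$. Hence $a_1=0$ near $-r$, against (a). So the hypothesis of Theorem
\ref{th:value}(ii) holds. It forces type III, since in types I and II the vector
$B$ lies in a finite dimensional invariant subspace, on which $e^{tA}$ is onto.
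\end{demo}

If $b_1\neq0$ in Corollary \ref{cor:GM}, then $(1,0)\notin\R B$. There are then
firms that respond to a favourable shock to goodwill by advertising more.

\section{Monotonicity along the cone}\label{sec:mono}
\begin{prop}\label{prop:mono}
For every firm, every $x\in X$ and every $v\in\cC$, one has
$p^{x+v}(0)\leq p^x(0)$ and $z^{x+v}(0)\leq z^x(0)$ almost surely.
\end{prop}
\begin{demo}
Let $v\neq0$, and put $Z=z^{x+v}-z^x$, $\Xi=Y^{x+v}-Y^x$ and
\begin{gather*}
\psi(s)=\varphi_y(s,y^x(s))-\varphi_y(s,y^{x+v}(s)),\\
Q(t)=\E\Big[\int_{[t,T]}\psi(s)\,e^{(s-t)A^*}c\;\mu(ds)\,\Big|\,\cF_t\Big].
\end{gather*}
Then $q_1:=p^x-p^{x+v}$ is a version of $\cp{Q}{B}$, and we must show that
$q_1(0)\geq0$. Concavity of $\varphi$ gives $\psi\,\cp{c}{\Xi}\geq0$, and
monotonicity of $\hat z$ gives $q_1Z\leq0$. Since
$\Xi(s)=e^{(s-t)A}\Xi(t)+\int_t^sB_{s-u}Z(u)\,du$, Fubini's theorem yields
\begin{equation}\label{eq:energy}
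\cp{Q(t)}{\Xi(t)}
=\E\Big[\int_{[t,T]}\psi\,\cp{c}{\Xi}\,d\mu-\int_t^Tq_1Z\,ds\,\Big|\,\cF_t\Big]
\geq0.
\end{equation}
In type III we have $\Xi(0)=sB$ with $s>0$, and the claim follows.

In types I and II let $q_2=\cp{Q}{B'}$, with $B'=0$ in type I. We have
$k'(t)=\lambda_1k(t)+\cp{c}{e^{tA}B'}$. Differentiate
$\int_{[t,T]}k(s-t)\psi(s)\,\mu(ds)$ in $t$ and take conditional expectations.
This shows that
\[
e^{\lambda_1t}q_1(t)+\int_0^te^{\lambda_1s}\big(q_2(s)+k(0)\psi(s)\big)\,ds
\]
is a bounded martingale. Let $\tau=\inf\{t:q_1(t)\geq0\}\wedge T$. Before $\tau$ we
have $q_1<0$, hence $Z\geq0$. Therefore $\Xi(t)\in\cC$, and so $\psi(t)\geq0$, for
$t\leq\tau$. Also $q_1(\tau)\geq0$. This follows from right continuity if $\tau<T$,
and from $q_1(T)=k(0)\psi(T)$ if $\tau=T$.

In type II write $\Xi=\xi_1B+\xi_2B'$. Then $\xi_1'=\lambda_1\xi_1+Z$ and
$\xi_2'=\xi_1+\lambda_2\xi_2$, so $\xi_1\geq0$ and $\xi_2>0$ on $(0,\tau)$.
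Inequality (\ref{eq:energy}) reads $q_1\xi_1+q_2\xi_2\geq0$. As $q_1<0$, it gives
$q_2\geq0$ almost everywhere on $(0,\tau)$. In type I, $q_2=0$. In both cases
optional stopping gives
\[
q_1(0)=\E\Big[e^{\lambda_1\tau}q_1(\tau)
+\int_0^\tau e^{\lambda_1s}\big(q_2+k(0)\psi\big)\,ds\,\Big|\,\cF_0\Big]\geq0.
\]
\end{demo}

This proves that (\ref{eq:mono}) is necessary. Indeed, apply Definition
\ref{def:att} with $K=\{x,x+v\}$ and $\varepsilon<1/2$. The two events in that
definition intersect with positive probability, so
$\Gamma(x+v)\leq\Gamma(x)+2\varepsilon$.

\section{Construction of value functions}\label{sec:value}
The set $\cV$ does not depend on $G$, because replacing $\varphi(t,y)$ by
$\varphi(t,y\pm\cp{c}{W_A(t)})$ adds or removes the noise. In this section we may
therefore take $G=0$.

\begin{lem}\label{lem:ops}
The set $\oV$ has the following properties.
\begin{itemize}
\item[(a)] It is a convex cone, closed under uniform approximation on compact sets.
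\item[(b)] It contains $\theta(\cp{c}{\cdot})$ for every concave $\theta:\R\to\R$.
\item[(c)] If $U\in\oV$ and $t\geq0$, then $U(e^{tA}\cdot)\in\oV$.
\item[(d)] Let $U\in\oV$ and let $q:\R\to\R$ be convex. Suppose that
\[
\widetilde U(x)=\max_{\zeta\in\R}\,\big[U(x+\zeta B)-q(\zeta)\big]
\]
is attained at a point that can be chosen bounded for $x$ in compact sets. Then
$\widetilde U\in\oV$.
\end{itemize}
\end{lem}
\begin{demo}
(a) Multiplying the data by a positive constant multiplies the value. Two firms
can be given the same horizon by appending a period with $\varphi=0$ and $h=z^2$.
Choosing between them by a fair coin, observed at time $0$, averages their values.

(b) We may assume that $\theta$ is smooth, with $\theta'$ and $\theta''$ bounded.
Take the horizon $\delta$, the running revenue $\theta/\delta$ and the cost
$\Lambda z+z^2$. For $\Lambda$ large the optimal control is zero by (\ref{eq:foc}),
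and the value is $\delta^{-1}\int_0^\delta\theta(\cp{c}{e^{sA}x})\,ds$. Let
$\delta\to0$.

(c) It is enough to treat $U\in\cV$. Precede the firm by a period of length $t$
with no revenue and with cost $\Lambda z+z^2$. For $\Lambda$ large nothing is spent
in that period.

(d) Fix a compact set $K$, and restrict $\zeta$ to an interval $[-D,D]$ that
contains a maximizer for each $x\in K$. Approximating $U$ on $K+[-D,D]B$, we may
assume $U\in\cV$ in this restricted maximum. The set $\cV$ is invariant under the
translation $x\mapsto x+v$: replace $\varphi(t,y)$ by
$\varphi(t,y+\cp{c}{e^{tA}v})$. Constants belong to $\oV$ by (b). So we may assume
that the interval is $[0,2D]$ and that $q(0)=0$.

Let $M$ be the Lipschitz constant of $U$. Redefine $q$ on $[2D,\infty)$ as an affine
function, keeping it convex, with slope larger than $M|B|+1$. Precede the firm by a
period of length $\delta$ with no revenue and with cost
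$h(z)=\delta^{-1}q(\delta z)+\delta^2z^2$. If the total spending in this period is
$\zeta$, Jensen's inequality gives $\int_0^\delta h(z)\,ds\geq q(\zeta)+\delta\zeta^2$,
with equality for constant $z$. Since $z\geq0$,
\[
|Y(\delta)-x-\zeta B|\leq|e^{\delta A}x-x|+\zeta\sup_{s\leq\delta}|B_s-B|.
\]
Hence, as $\delta\to0$, the new value function converges uniformly on $K$ to
$\max_{\zeta\geq0}[U(x+\zeta B)-q(\zeta)]$. By the choice of the slope, this maximum
is attained in $[0,2D]$.
\end{demo}

We next ask which linear forms of the state can take the place of goodwill in (b).
Let
\[
\cL=\{\ell\in X:\ \theta(\cp{\ell}{\cdot})\in\oV
\text{ for every concave }\theta:\R\to\R\}.
\]
This set is closed, contains $c$, and is invariant under real multiples and under
$e^{tA^*}$. It also obeys an elimination rule:
\begin{equation}\label{eq:elim}
\ell,m\in\cL,\quad\cp{\ell}{B}=\cp{m}{B}\neq0\qquad\Longrightarrow\qquad
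m-\ell\in\cL.
\end{equation}
To see this, normalize so that $\cp{\ell}{B}=1$. It is enough to consider Lipschitz
$\theta$. Apply Lemma \ref{lem:ops}(d) with $q=0$ to
$U=\theta(\cp{m}{\cdot})-\Lambda|\cp{\ell}{\cdot}|$, where $\Lambda$ exceeds the
Lipschitz constant of $\theta$. The maximum is attained at $\zeta=-\cp{\ell}{x}$, and
it equals $\theta(\cp{m-\ell}{x})$.

Rule (\ref{eq:elim}) produces vectors in $B^\perp$, to which it cannot be applied
again. We get around this by waiting for short times of different lengths. Call
$\ell\in B^\perp$ \emph{positive} if $\cp{\ell}{B_t}>0$ for arbitrarily small $t>0$,
and \emph{active} if $\ell$ or $-\ell$ is positive. The inactive vectors are those
for which $\cp{\ell}{B_t}$ vanishes for all small $t$, and they form a linear space.
We shall use two facts.
\begin{itemize}
\item[(F1)] If $\ell_1,\dots,\ell_n\in\cL$ are positive, there are $m_j\in\cL$
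arbitrarily close to $\ell_j$ such that $\cp{m_1}{B}=\dots=\cp{m_n}{B}>0$.
\item[(F2)] If a finite dimensional subspace $E\subset B^\perp$ contains an active
vector, there is a nonzero linear form $\nu$ on $E$ such that $\nu(\ell)>0$ implies
that $\ell$ is positive.
\end{itemize}
For (F1), take $m_j=e^{t_jA^*}\ell_j$, where $t_j$ is the first time at which
$\cp{\ell_j}{B_t}$ equals a small $\eta>0$. These times tend to zero with $\eta$. For
(F2), choose $t_n\downarrow0$ such that $\cp{\cdot}{B_{t_n}}$ is nonzero on $E$,
normalize these forms, and take a limit point.

\begin{prop}\label{prop:perp}
If $k$ is not of type I, then $B^\perp\subset\cL$, and $B^\perp$ contains active
vectors.
\end{prop}
\begin{demo}
\emph{Step 1: linear combinations.} Let $\ell,m\in\cL$ be active and linearly
independent, and let $E$ be their span. We claim that $E\subset\cL$. By (F1),
(\ref{eq:elim}) and closedness, the difference of two positive elements of $\cL$
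belongs to $\cL$. After changing signs, $\ell$ and $m$ are positive, so
$\ell-sm\in\cL$ for all $s>0$. Let $\nu$ be as in (F2). It vanishes on at most one
of these vectors. Hence $\cL$ contains two distinct points $g,g'$ of the affine line
$\{\nu=1\}\subset E$. Every point of this line is positive, so
\[
(1+s)g-sg'=g-s(g'-g)\in\cL\qquad(s>0).
\]
In particular $2g-g'\in\cL$. Using this point in place of $g'$ gives
$g+s(g'-g)\in\cL$ for $s>0$. So $\cL$ contains the whole line, and therefore $E$.

Active vectors are dense in $E$. It follows that the closure $\cL_0$ of the set of
active elements of $\cL$, if it is nonempty, is a closed linear subspace contained in
$\cL\cap B^\perp$.

\emph{Step 2: a supply of active vectors.} Let $\cL_1=\{\ell\in\cL:\cp{\ell}{B}=1\}$.
It contains $c_t=e^{tA^*}c/k(t)$ whenever $k(t)\neq0$, and differences of its
elements lie in $\cL\cap B^\perp$ by (\ref{eq:elim}).

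Suppose that all differences $c_t-c_s$ were inactive. Then for each such pair
$k(t+u)/k(t)=k(s+u)/k(s)$ for all small $u\geq0$. Let $I$ be a component of
$\{k\neq0\}$. For fixed $\delta>0$, the continuous function $k(t+\delta)/k(t)$ on
$I\cap(I-\delta)$ would be constant to the right of each point, hence constant. So
$\log|k|$ would be affine on $I$. Then $k$ could not vanish at an endpoint of $I$, so
$I=[0,\infty)$ and $k$ would be of type I.

Thus there are $\ell^1,\ell^2\in\cL_1$ with an active difference. If $\ell,m\in\cL_1$
have an inactive difference, then $\ell-\ell^i$ and $m-\ell^i$ are both active for
$i=1$ or for $i=2$. By Step 1, every difference of elements of $\cL_1$ therefore lies
in $\cL_0$.

\emph{Step 3: $\cL_0=B^\perp$.} Let $N=\cL_1^\perp$. If $w\perp\cL_0$, then by Step 2
$\cp{\cdot}{w}$ takes a constant value $\alpha(w)$ on $\cL_1$, and
$w-\alpha(w)B\in N$. So it is enough to prove that $N=\{0\}$.

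Fix $t$ with $k(t)\neq0$. There are arbitrarily small $u>0$ such that $k(t+u)\neq0$
and $\cp{\cdot}{B_u}$ is nonzero on $\cL_0$. Take such a $u$, and let $v\in N$. The
vectors $\ell\in\cL_0$ with $\cp{\ell}{B_u}\neq0$ are dense in $\cL_0$, and for each
of them $e^{uA^*}\ell$ is a multiple of an element of $\cL_1$. Hence
$e^{uA}v\perp\cL_0$. Moreover
\[
\alpha(e^{uA}v)=\cp{c_t}{e^{uA}v}=\frac{k(t+u)}{k(t)}\cp{c_{t+u}}{v}=0,
\]
so $e^{uA}v\in N$. The set $\{u\geq0:e^{uA}N\subset N\}$ is thus a closed additive
semigroup with arbitrarily small positive elements, and it must be $[0,\infty)$.
Consequently $\cp{c}{e^{(s+u)A}v}=0$ whenever $v\in N$, $k(s)\neq0$ and $u\geq0$. By
(H1) and (H2), $v=0$.
\end{demo}

\begin{demo}[Proof of Theorem \ref{th:value}]
(i) On a compact set, a continuous concave function is approximated by minima of
finitely many supporting affine functions. If it is constant along $B$, their slopes
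lie in $B^\perp$. So we have to show that
\[
U=\min_{1\leq j\leq n}\big(\cp{\ell_j}{\cdot}+\gamma_j\big)\in\oV
\qquad\text{for }\ell_j\in B^\perp,\ \gamma_j\in\R.
\]
Apply (F2) to the span of the $\ell_j$ and of one active vector. It gives
$g\in B^\perp$ such that all the $\ell_j+g$ are positive. Since
$-\cp{g}{\cdot}\in\oV$ by Proposition \ref{prop:perp}, we may assume that the
$\ell_j$ themselves are positive. Take $m_j$ as in (F1), with $\cp{m_j}{B}=\eta>0$,
and put
\[
u_j(x)=\cp{m_j}{x}+\gamma_j,\qquad U_0=\sum_j\min(u_j,0)\in\oV.
\]
With $s=-\eta\zeta$ we have
\[
\max_\zeta\big[U_0(x+\zeta B)-\eta\zeta\big]
=\max_s\Big[s-\sum_j(s-u_j(x))^+\Big]=\min_ju_j(x),
\]
and the maximum is attained at $s=\min_ju_j(x)$. By Lemma \ref{lem:ops}(d),
$\min_ju_j\in\oV$. Now let $m_j\to\ell_j$.

(ii) The hypothesis excludes type I. If $v\perp e^{tA^*}B^\perp$, then
$e^{tA}v\in\R B$, so $e^{tA}v=0$ by the hypothesis. Hence $e^{tA^*}B^\perp$ is dense
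in $e^{tA^*}X$. Given any $\ell_1,\dots,\ell_n\in X$, we can therefore choose a small
$t$ and $g_j\in B^\perp$ with $e^{tA^*}g_j$ as close to $\ell_j$ as we wish. By (i)
and Lemma \ref{lem:ops}(c), $\min_j(\cp{g_j}{e^{tA}\cdot}+\gamma_j)\in\oV$. So $\oV$
contains all finite minima of continuous affine functions, and hence all continuous
concave functions.
\end{demo}

\section{Construction of optimal feedbacks}\label{sec:feed}
We first show that every direction outside $\cC$ is detected by $\cL$. This is where
types II and III part.

\begin{lem}\label{lem:sep}
If $\cp{\ell}{B}\cp{\ell}{v}\geq0$ for all $\ell\in\cL$, then $v\in\cC$.
\end{lem}
\begin{demo}
Taking $\ell=e^{tA^*}c$ gives
\begin{equation}\label{eq:sign}
k(t)\,\cp{c}{e^{tA}v}\geq0\qquad(t\geq0),
\end{equation}
which settles type I.

In the other types, Proposition \ref{prop:perp} gives
\begin{equation}\label{eq:sign2}
\cp{\ell}{B_t}\,\cp{\ell}{e^{tA}v}\geq0\qquad(\ell\in B^\perp,\ t\geq0).
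\end{equation}
The set $\{t:B_t\in\R B\}$ is a closed additive semigroup different from
$[0,\infty)$. Hence $B_t\notin\R B$ for all $t$ in some interval $(0,t_0)$. If the
product of two linear forms is nonnegative and the first is nonzero, the second is a
multiple of the first. So (\ref{eq:sign2}) implies
\begin{equation}\label{eq:plane}
e^{tA}v=\alpha(t)B_t+\beta(t)B\qquad(0<t<t_0)
\end{equation}
for some real numbers $\alpha(t),\beta(t)$.

In type II, letting $t\to0$ in (\ref{eq:plane}) shows that $v=v_1B+v_2B'$. Choose
$\ell\in B^\perp$ with $\cp{\ell}{B'}=1$. Then $\cp{\ell}{B_t}>0$ for $t>0$, and
\[
\cp{\ell}{e^{tA}v}=e^{\lambda_2t}\Big(v_2+v_1\int_0^te^{(\lambda_1-\lambda_2)s}ds\Big).
\]
By (\ref{eq:sign2}) this is nonnegative. Letting $t\to0$ and $t\to\infty$ gives
$v_2\geq0$ and $v_1\geq0$. Together with (\ref{eq:sign}), this says that $v\in\cC$.

In type III it is enough to show that $v\in\R B$, since (\ref{eq:sign}) then fixes
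the sign. If $\beta(t_n)=0$ along a sequence $t_n\downarrow0$, this follows from
(\ref{eq:plane}). Otherwise $\beta\neq0$ on $(0,u]$ for some $u<t_0$. For $0<s<u$,
apply $e^{sA}$ to (\ref{eq:plane}) with $t=u-s$, and compare with the case $t=u$:
\[
\alpha(u-s)B_u+\beta(u-s)B_s=\alpha(u)B_u+\beta(u)B.
\]
So all the $B_s$, $0\leq s\leq u$, lie in one plane $P$. This plane is spanned by $B$
and $B_{u/2}$, so it is invariant under $e^{sA}$ for $s\leq u/2$, and then for all
$s$. Hence $k$ solves a second order equation with constant coefficients, and $v\in P$
by (\ref{eq:plane}). Being of type III, $k$ must change sign at some $t_*>0$. By
(\ref{eq:sign}), the form $\cp{c}{e^{t_*A}\cdot}$ vanishes at $v$. It also vanishes at
$B$, but not on all of $P$, since $k(t_*+\cdot)\not\equiv0$. Thus $v\in\R B$.
\end{demo}

Let $\cG$ be the set of functions on $X$ that can be approximated uniformly on each
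compact set by marginal values $\partial_BV$, $V\in\cV$.

\begin{prop}\label{prop:G}
Every continuous $\Gamma:X\to[0,\infty)$ satisfying (\ref{eq:mono}) belongs to $\cG$.
\end{prop}
\begin{demo}
\emph{Step 1.} The set $\cG$ is a convex cone, because $\cV$ is one by the proof of
Lemma \ref{lem:ops}(a). If $U\in\oV$ has a continuous derivative $\partial_BU$, then
$\partial_BU\in\cG$. Indeed, for a concave approximant $V$, the number
$\partial_BV(x)$ lies between the left and right difference quotients of $V$ along
$B$, and these approximate those of $U$. Taking $U$ linear or quadratic in
$\cp{\ell}{\cdot}$, we find that $\cG$ contains all constants and all the functions
\begin{equation}\label{eq:lin}
x\mapsto-\cp{\ell}{B}\cp{\ell}{x},\qquad\ell\in\cL.
\end{equation}

\emph{Step 2.} Let $\chi(s)=\min(s^+,1)$. We claim that $\Psi\in\cG$ implies
$\chi(\Psi)\in\cG$. We may assume $\Psi=\partial_BV$ with $V\in\cV$. Choose
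$\ell\in\cL$ with $\cp{\ell}{B}\neq0$, and for $\delta>0$ put
\[
U=V-\delta\cp{\ell}{\cdot}^2,\qquad
\widetilde U(x)=\max_\zeta\big[U(x+\zeta B)-\zeta^+\big].
\]
As $V$ is Lipschitz, Lemma \ref{lem:ops}(d) applies, and $\widetilde U\in\oV$. The
function $u(s)=U(x+sB)$ is strictly concave, and there are $s_1<s_0$ with $u'(s_1)=1$
and $u'(s_0)=0$. The function $\widetilde U(x+sB)$ equals $u(s_1)+s-s_1$ for
$s\leq s_1$, equals $u(s)$ on $[s_1,s_0]$, and equals $u(s_0)$ for $s\geq s_0$. Hence
$\partial_B\widetilde U=\chi(\partial_BU)$. Use Step 1, and let $\delta\to0$.

\emph{Step 3.} What remains is an ordered Stone--Weierstrass argument; compare
\cite{besnard}. Fix a compact $K$, a number $\varepsilon>0$ and an integer $j\geq0$.
Put
\[
K_0=K\cap\{\Gamma\leq j\varepsilon\},\qquad K_1=K\cap\{\Gamma\geq(j+1)\varepsilon\}.
\]
We construct $\Phi_j\in\cG$, with values in $[0,1]$, that equals $0$ on $K_0$ and $1$
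on $K_1$. If one of these sets is empty, a constant will do. If $x\in K_0$ and
$x'\in K_1$, then $x'-x\notin\cC$ by (\ref{eq:mono}). By Lemma \ref{lem:sep}, one of
the functions (\ref{eq:lin}) is larger at $x'$ than at $x$. Steps 1 and 2 then give an
element of $\cG$, with values in $[0,1]$, that equals $0$ near $x$ and $1$ near $x'$.

Fix $x$, cover $K_1$ by finitely many of the neighbourhoods of the points $x'$, and
apply $\chi$ to the sum of the corresponding functions. The result $\Psi_x\in\cG$
equals $0$ near $x$ and $1$ on $K_1$. Next cover $K_0$ by neighbourhoods on which
$\Psi_{x_1},\dots,\Psi_{x_n}$ vanish, and put
$\Phi_j=\chi(\Psi_{x_1}+\dots+\Psi_{x_n}-n+1)$.

Finally, the sum of $\varepsilon\Phi_j$ over $0\leq j\leq\max_K\Gamma/\varepsilon$
differs from $\Gamma$ by at most $\varepsilon$ on $K$.
\end{demo}

Proposition \ref{prop:G} prescribes the marginal value at one instant. To prescribe it
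on a time interval, we keep the corresponding market in prospect as an event of small
probability and large stakes.

\medskip
\begin{demo}[Proof of Theorem \ref{th:main}]
Necessity was proved in section \ref{sec:mono}. Let $\Gamma$ satisfy (\ref{eq:mono}),
and fix $K$, $S$ and $\varepsilon<1$. The points
\[
e^{tA}x+\int_0^tB_{t-s}z(s)\,ds,\qquad x\in K,\quad t\leq S,\quad
0\leq z\leq1+\sup\Gamma,
\]
lie in a compact set, because the closed convex hull of $\{0\}\cup\{B_s:s\leq S\}$ is
compact. By tightness of its law, $W_A$ stays in a fixed compact set on $[0,S]$ with
probability at least $1-\varepsilon/2$. Let $K'$ be the sum of these two compact sets.
By Proposition \ref{prop:G} there is a firm, with horizon $T_0$ and value $U\in\cV$,
such that $|\partial_BU-\Gamma|<\varepsilon/2$ on $K'$.

We define a new firm with horizon $T=S+1+T_0$. Let $\tau$ be an exponential time,
independent of the Brownian motion that drives the state up to $\tau$, and observed
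when it occurs. Its rate $\gamma$ is so small that $\PP(\tau\leq S)\leq\varepsilon/2$.
Let $\rho\geq1$ and $\kappa=\rho+\gamma$. If $\tau\leq S+1$, an independent copy of the
firm with value $U$ starts at time $\tau$, with its revenue and cost multiplied by
$(\kappa/\gamma)e^{-\rho\tau}$. Whenever this copy is not running, $\varphi=0$ and
$h(t,z)=e^{-\rho t}z^2/2$.

On $\{t<\tau\}$, formulas (\ref{eq:foc}) and (\ref{eq:grad}) give
$z(t)=e^{\rho t}p(t)^+$ and
\[
e^{\rho t}p(t)=\E\Big[1_{\{\tau\leq S+1\}}\frac{\kappa}{\gamma}e^{-\rho(\tau-t)}
\cp{DU(Y(\tau))}{B_{\tau-t}}\,\Big|\,\cF_t\Big].
\]
The weight $(\kappa/\gamma)e^{-\rho s}$ turns the conditional law of $s=\tau-t$ into
$\kappa e^{-\kappa s}ds$. Since $DU$ is bounded, $z$ is bounded before $\tau$,
uniformly in $\rho$ and $x$. Below, $M$ denotes constants independent of $\rho$ and
$x$. Given $\cF_t$ and $\tau\in(t,S+1]$, the expectation of $|Y(\tau)-e^{sA}Y(t)|$ is
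therefore at most $M\sqrt s$. As $DU$ is Lipschitz, we obtain, for $t\leq S$ and
$t<\tau$,
\[
\big|e^{\rho t}p(t)-\Phi_\rho(Y(t))\big|\leq M\kappa^{-1/2},\qquad
\Phi_\rho(w)=\int_0^1\kappa e^{-\kappa s}\cp{DU(e^{sA}w)}{B_s}\,ds.
\]
By right continuity, this holds almost surely for all such $t$ at once.

The functions $\Phi_\rho$ are continuous, and they converge to $\partial_BU$ uniformly
on $K'$ as $\rho\to\infty$. Fix $\rho$ so large that $M\kappa^{-1/2}\leq\varepsilon/2$
and that the open set $O=\{|\Phi_\rho-\Gamma|<\varepsilon/2\}$ contains $K'$. Since
$\Gamma\geq0$,
\begin{equation}\label{eq:close}
|z(t)-\Gamma(Y(t))|\leq\varepsilon\qquad\text{whenever }t\leq S,\ t<\tau,\ Y(t)\in O.
\end{equation}

Let $x\in K$. With probability at least $1-\varepsilon$, we have $\tau>S$ and $W_A$
stays in its compact set on $[0,S]$. On this event, suppose that $Y$ first leaves $O$
at a time $t_1\leq S$. By (\ref{eq:close}), $z\leq1+\sup\Gamma$ before $t_1$. Hence
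$Y(t_1)\in K'\subset O$, a contradiction. So the inequality in (\ref{eq:close}) holds on
all of $[0,S]$.
\end{demo}

\begin{demo}[Proof of Corollary \ref{cor:mono}]
In types I and II we have $B_u\in\cC$, and Proposition \ref{prop:mono} applies. In
type III choose $u$ with $B_u\notin\R B$, and $\ell\in B^\perp$ with
$\cp{\ell}{B_u}=1$. The law $\Gamma=\chi(\cp{\ell}{\cdot})$ is attainable, and
$\Gamma(B_u)=1>0=\Gamma(0)$. So for some firm $z^{B_u}(0)>z^0(0)$ with positive
probability.
\end{demo}

\begin{rmk}
If $k\geq0$, the firms in Theorem \ref{th:main} can be taken with increasing running
revenue and increasing cost. Extend the horizon by one unit of time, with $\varphi=0$
and $h=z^2$, and call the new horizon $T$. Then add $\Lambda y$ to the running revenue
and $\Lambda z\int_0^{T-t}k(s)\,ds$ to the cost. By (\ref{eq:foc}) the optimal control
does not change. Both functions are increasing for $\Lambda$ large.
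\end{rmk}

\section{An example with gamma distributed lags}\label{sec:gamma}
Suppose that spending passes through $n-1$ exponential stages before it becomes
goodwill, and that goodwill decays exponentially. Then $X=\R^n$, conditions (H1) and
(H2) hold, and $k$ is a positive multiple of a convolution of $n$ functions of the form
$e^{\lambda t}1_{\{t\geq0\}}$. Equal rates in the intermediate stages give a gamma
distributed lag.

For $n=2$ the response is of type II, and past advertising never raises present
advertising. For $n\geq3$ it is of type III, and every bounded continuous law
$\Gamma\geq0$ that is nonincreasing in the first stage is attainable, however it depends
on goodwill and on the other stages. Under certainty there is no such threshold.

\begin{prop}\label{prop:PF}
In this example let $n\geq2$ and $G=0$, and let $\varphi$ and $h$ be deterministic. Then
$z^{x+sB_u}(0)\leq z^x(0)$ for all $x\in X$ and all $s,u\geq0$.
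\end{prop}
\begin{demo}
Optimal controls are deterministic, by Jensen's inequality and uniqueness. Use the
notation of Proposition \ref{prop:mono}, with $v=sB_u$. We can write
$\psi=w\cp{c}{\Xi}$ and $Z=-\eta q_1$, with bounded measurable functions $w,\eta\geq0$.
Extend $k$ by zero to negative times. Then
\begin{gather*}
q_1(t)+\int_0^TN(t,t')\eta(t')q_1(t')\,dt'=sN(t,-u),\\
N(t,t')=\int_{[0,T]}k(\xi-t)k(\xi-t')w(\xi)\,\mu(d\xi).
\end{gather*}
The kernel $k(\xi-t)$ is totally positive: all its minors with increasing arguments are
nonnegative. This holds for one exponential, and it is preserved by composition of
kernels \cite{karlin}. For the same reason the continuous kernel $N$ is totally
positive. In particular the Fredholm determinant $D$ of the equation is at least $1$.
Fredholm's formula gives
\[
q_1(0)=\frac sD\sum_{j\geq0}\ \int_{0<t_1<\dots<t_j<T}
N\binom{0,\ t_1,\dots,t_j}{-u,\ t_1,\dots,t_j}\prod_{i=1}^j\eta(t_i)\,dt_i,
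\]
where the symbol in the integral denotes the minor of $N$ with the indicated rows and
columns. Both lists are increasing, so $q_1(0)\geq0$.
\end{demo}

\begin{rmk}
Proposition \ref{prop:PF} shows that Theorem \ref{th:main} fails if all uncertainty is
removed. Our firms have random, time dependent data, which may be correlated with $W$,
and their horizon and constants are not bounded as the accuracy increases. We have not
determined the attainable laws in the intermediate case where $\varphi$ and $h$ are
deterministic and the only randomness is the additive noise in (\ref{eq:SDDE}).
Dead times and point delays in the control are also outside our assumptions.
\end{rmk}

\begin{thebibliography}{99}
\bibitem{BDN} M. Baes, M. Diehl and I. Necoara. Every continuous nonlinear control
system can be obtained by parametric convex programming.
\emph{IEEE Trans. Automat. Control} 53, 2008.

\bibitem{besnard} F. Besnard. An approximation theorem for non-decreasing functions on
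compact posets. \emph{J. Approx. Theory} 172, 2013.

\bibitem{BM} M. Boldrin and L. Montrucchio. On the indeterminacy of capital
accumulation paths. \emph{J. Econom. Theory} 40, 1986.

\bibitem{DZ} G. Da Prato and J. Zabczyk. \emph{Stochastic equations in infinite
dimensions}. Cambridge University Press, 1992.

\bibitem{dFSW} F. de Feo, A. \'Swi\c{e}ch and L. Wessels. Stochastic optimal control in
Hilbert spaces: $C^{1,1}$ regularity of the value function and optimal synthesis via
viscosity solutions. \emph{Electron. J. Probab.} 30, 2025.

\bibitem{FHS} G. Feichtinger, R. F. Hartl and S. P. Sethi. Dynamic optimal control
models in advertising: recent developments. \emph{Management Sci.} 40, 1994.

\bibitem{GM} F. Gozzi and C. Marinelli. Stochastic optimal control of delay equations
arising in advertising models. arXiv:math/0412403, 2004.

\bibitem{GMS} F. Gozzi, C. Marinelli and S. Savin. On controlled linear diffusions with
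delay in a model of optimal advertising under uncertainty with memory effects.
\emph{J. Optim. Theory Appl.} 142, 2009.

\bibitem{GMas} F. Gozzi and F. Masiero. Stochastic optimal control with delay in the
control, I and II. \emph{SIAM J. Control Optim.} 55, 2017.

\bibitem{karlin} S. Karlin. \emph{Total positivity, Vol. I}. Stanford University Press,
1968.

\bibitem{light} B. Light. Stochastic comparative statics in Markov decision processes.
arXiv:1904.05481.

\bibitem{mann} D. H. Mann. Optimal theoretic advertising stock models: a generalization
incorporating the effects of delayed response from promotional expenditure.
\emph{Management Sci.} 21, 1975.

\bibitem{mitra} K. Mitra. On capital accumulation paths in a neoclassical stochastic
growth model. \emph{Econom. Theory} 11, 1998.

\bibitem{NA} M. Nerlove and K. J. Arrow. Optimal advertising policy under dynamic
conditions. \emph{Economica} 29, 1962.

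\bibitem{topkis} D. M. Topkis. Minimizing a submodular function on a lattice.
\emph{Oper. Res.} 26, 1978.

\bibitem{VK} R. B. Vinter and R. H. Kwong. The infinite time quadratic control problem
for linear systems with state and control delays: an evolution equation approach.
\emph{SIAM J. Control Optim.} 19, 1981.

\bibitem{XZZ} Z. Xu, J. Zhang and R. Q. Zhang. Instantaneous control of Brownian motion
with a positive lead time. arXiv:1608.01526.

\bibitem{zipkin} P. Zipkin. On the structure of lost-sales inventory models.
\emph{Oper. Res.} 56, 2008.
\end{thebibliography}

\end{document}
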